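# A short proof that only polyhedral cones have no duality gap

Claude

*Autonomous unpublished manuscript*

**Abstract**

Shapiro and Nemirovski showed that a closed convex cone in a finite dimensional space is polyhedral if and only if every linear conic problem over it has the same optimal value as its dual whenever one of the two is feasible. We give a short proof. Given a nonpolyhedral cone, take a nonpolyhedral linear image of it of least dimension. One compactness argument shows that this image is not closed, and any missing point of its closure produces a duality gap. The same lemma yields the known characterizations of polyhedral cones by radial cones and by planar images.

**Key words:** linear conic problems, duality gap, polyhedral cones, closedness of linear images.

## 1 Introduction

Let $\mathcal X$ and $\mathcal Y$ be finite dimensional Euclidean spaces and let $K\subset\mathcal X$ be a closed convex cone. A linear mapping $A:\mathcal X\to\mathcal Y$ and vectors $b\in\mathcal Y$, $c\in\mathcal X$ define the pair of problems

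$$(P)\qquad \underset{x\in\mathcal X}{\rm Min}\ \langle c,x\rangle\ \text{ subject to }\ Ax+b=0,\ x\in K,$$

$$(D)\qquad \underset{y\in\mathcal Y}{\rm Max}\ \langle b,y\rangle\ \text{ subject to }\ A^*y+c\in K^*.$$

Here $A^*$ is the adjoint of $A$, and $K^*:=\{z:\langle z,x\rangle\ge0\text{ for all }x\in K\}$. We write ${\rm val}(P)$ and ${\rm val}(D)$ for the optimal values, taken to be $+\infty$ and $-\infty$, respectively, in case of infeasibility. The cone $K$ is *polyhedral* if it is the solution set of finitely many homogeneous linear inequalities. The following property of $K$ was studied by Shapiro and Nemirovski [7].

**(A)** For all $\mathcal Y$, $A$, $b$ and $c$ such that at least one of $(P)$ and $(D)$ is feasible, ${\rm val}(P)={\rm val}(D)$.

Our purpose is to give a simpler proof of their result.

**Theorem.** *A closed convex cone $K\subset\mathcal X$ has property* (A) *if and only if it is polyhedral. If $K$ is not polyhedral, then the data can be chosen so that ${\rm val}(P)=+\infty$ and ${\rm val}(D)=0$.*

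The proof in [7] quotes from [6] a construction of a gap from a nonclosed radial cone. To find such a radial cone, it splits off the lineality space, passes to a compact base, and runs an induction on hyperplane sections. The induction step studies a convergent sequence of extreme points and its limiting direction.

The geometry behind the theorem is older. Mirkil [2] proved that a closed convex cone is polyhedral if and only if its two dimensional projections are closed. Klee [1] built on this to characterize polyhedra by projections and sections, and Zanazzi [8] gave a short proof of one of Klee's theorems in $\mathbb R^3$. According to the summary in [8], on which our comparison with [1, 2] relies, Mirkil's argument also proceeds by ruling out an accumulation of extreme points.

The proof in section 2 uses no extreme points, faces, sections or separation argument. It needs neither a reduction to pointed cones nor a low dimensional base case. Its nontrivial direction rests only on the Minkowski–Weyl theorem and the compactness of the unit sphere. The ingredients have precedents. The local step in Lemma 1 is a form of Klee's observation that a convex set is polyhedral near a point when the cone it generates at that point is polyhedral [1], and reduction of dimension combined with compactness is also used in [7]. What we contribute is the short route through a minimal image.

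Section 3 is not needed for the theorem. It shows that the same lemma recovers the radial cone criterion of [7] and Mirkil's theorem.

## 2 Main results

All cones below are convex and contain $0$. A cone is *finitely generated* if it consists of the nonnegative combinations of a finite, possibly empty, set of vectors. By the Minkowski–Weyl theorem [5, Corollary 7.1a], a cone in a finite dimensional space is finitely generated if and only if it is polyhedral. For a unit vector $a$, we denote by $\pi_a$ the orthogonal projection onto the hyperplane $a^\perp$.

We begin with the standard link between nonclosed images and duality gaps (see [3] for background).

**Proposition 1** *If $AK$ is not closed, then there are $b$ and $c$ such that ${\rm val}(P)=+\infty$ and ${\rm val}(D)=0$.*

**Proof.** Take $c=0$ and $-b\in{\rm cl}(AK)\setminus AK$. Then $(P)$ is infeasible. If $y$ is feasible for $(D)$, then $\langle y,\cdot\rangle$ is nonnegative on $AK$, hence on its closure, and so $\langle b,y\rangle\le0$. Since $y=0$ is feasible, ${\rm val}(D)=0$. ∎

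It remains to find a nonclosed image.

**Proposition 2** *If $K$ is not polyhedral, then $AK$ is not closed for some linear mapping $A:\mathcal X\to\mathcal Y$.*

The whole work is in the next lemma.

**Lemma 1** *Let $C$ be a closed convex cone in a finite dimensional Euclidean space. If $\pi_aC$ is polyhedral for every unit vector $a\in C$, then $C$ is polyhedral.*

**Proof.** Fix a unit vector $a\in C$. Choose finitely many vectors of $C$ whose projections generate $\pi_aC$, and let $Q_a$ be the cone generated by these vectors and $a$. Each point of $C$ has the same projection as some point of $Q_a$, so
$$a\in Q_a\subset C\subset Q_a+\mathbb Ra. \tag{1}$$
Describe $Q_a$ by finitely many inequalities $\langle w,x\rangle\ge0$. Those with $\langle w,a\rangle=0$ remain valid on $Q_a+\mathbb Ra$, and hence on $C$. The others have $\langle w,a\rangle>0$, so they hold on an open neighborhood $U_a$ of $a$. Therefore
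$$C\cap U_a\subset Q_a. \tag{2}$$
Since $C$ is closed, its unit vectors form a compact set, which is covered by finitely many of the sets $U_a$. By (1) and (2), the generators of the corresponding cones $Q_a$ together generate $C$. ∎

**Proof of Proposition 2.** Among the linear mappings $A:\mathcal X\to\mathcal Y$ for which $C:=AK$ is not polyhedral (the identity is one), choose one with $\dim\mathcal Y$ minimal. For every unit vector $a\in\mathcal Y$, the mapping $\pi_aA$ takes values in the smaller space $a^\perp$, so $\pi_aC$ is polyhedral. By Lemma 1, $C$ cannot be closed. ∎

**Proof of the Theorem.** If $K$ is not polyhedral, Propositions 2 and 1 give data with ${\rm val}(P)=+\infty$ and ${\rm val}(D)=0$. Then $(D)$ is feasible and (A) fails.

If $K$ is polyhedral, write $K=G\mathbb R^k_+$ with $G$ linear. Substituting $x=G\lambda$ turns $(P)$ and $(D)$ into the dual linear programs
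$$\min\{\langle G^*c,\lambda\rangle: AG\lambda+b=0,\ \lambda\ge0\},\qquad \max\{\langle b,y\rangle:G^*(A^*y+c)\ge0\}.$$
By linear programming duality [5, Chapter 7], their values agree when either one is feasible. ∎

## 3 Discussion of related characterizations

The radial cone to $K$ at $x\in K$ is
$$\mathcal R_K(x):=\{h:x+th\in K\text{ for some }t>0\}=K+\mathbb Rx.$$
The next statement is Proposition 2 of [7]. We believe that a version for general closed convex sets already appears in [1].

**Proposition 3** *A closed convex cone $K\subset\mathcal X$ is polyhedral if and only if $\mathcal R_K(x)$ is closed for every $x\in K$.*

**Proof.** If $K$ is finitely generated, then so is $K+\mathbb Rx$, which is therefore closed.

For the converse we use induction on $\dim\mathcal X$, dimension zero being trivial. Let $a\in K$ be a unit vector and let $x\in K$. The cone $K+\mathbb R(a+x)$ contains $-a=x-(a+x)$ and $-x=a-(a+x)$, so it equals $K+\mathbb Ra+\mathbb Rx$. Consequently
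$$\pi_aK+\mathbb R\,\pi_ax=(K+\mathbb Ra+\mathbb Rx)\cap a^\perp=\mathcal R_K(a+x)\cap a^\perp,$$
and this set is closed. Thus $\pi_aK$ is closed (take $x=0$), and so are all its radial cones. By induction $\pi_aK$ is polyhedral, and Lemma 1 applies. ∎

The brevity of section 2 is not due to settling for less than Mirkil's theorem [2]. One separation step brings the nonclosed image down to the plane.

**Proposition 4** *If the closed convex cone $K\subset\mathcal X$ is not polyhedral, then there are $u,v\in\mathcal X$ such that the cone*
$$M:=\{(\langle u,x\rangle,\langle v,x\rangle):x\in K\}\subset\mathbb R^2$$
*satisfies $(0,-1)\in{\rm cl}\,M\setminus M$.*

**Proof.** Let $A$ and $C=AK$ be as in the proof of Proposition 2, and put $\bar C:={\rm cl}\,C$. Each $\pi_aC$ is polyhedral, hence closed, so $\pi_a\bar C=\pi_aC$. By Lemma 1, $\bar C$ is described by finitely many inequalities $\langle w_i,z\rangle\ge0$.

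Pick $z_0\in\bar C\setminus C$. Let $p$ be the sum of those $w_i$ that are orthogonal to $z_0$, and set $F:=\bar C\cap p^\perp$. These $w_i$ are orthogonal to all of $F$, and the other inequalities are strict at $z_0$. So $z_0$ lies in the relative interior of $F$.

A convex set contains the relative interior of its closure [4, Theorem 6.3]. Since $z_0\notin C$, it follows that some $f\in F$ lies outside ${\rm cl}(C\cap F)$. Separating $f$ from this closed convex cone gives a vector $q$ with $\langle q,f\rangle=-1$ and $\langle q,\cdot\rangle\ge0$ on $C\cap F$.

Put $u:=A^*p$ and $v:=A^*q$. Since $f\in{\rm cl}(AK)$, the point $(\langle p,f\rangle,\langle q,f\rangle)=(0,-1)$ belongs to ${\rm cl}\,M$. If $x\in K$ and $\langle u,x\rangle=0$, then $Ax\in C\cap F$, and so $\langle v,x\rangle\ge0$. Hence $(0,-1)\notin M$. ∎

By Propositions 4 and 1, two scalar equations suffice to obtain ${\rm val}(P)=+\infty$ and ${\rm val}(D)=0$. A single equation suffices for a gap with $(P)$ feasible. Indeed, consider
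$$\underset{x\in\mathcal X}{\rm Min}\ \langle v,x\rangle\ \text{ subject to }\ \langle u,x\rangle=0,\ x\in K. \tag{3}$$
Its value is $0$, because the cone $M$ does not contain $(0,-1)$. Its dual is infeasible, because $yu+v\in K^*$ would make $(s,t)\mapsto ys+t$ nonnegative on ${\rm cl}\,M$, which contains $(0,-1)$. Padding (3) with zero equations shows that the equivalence in the theorem also holds when the space $\mathcal Y\ne\{0\}$ in (A) is fixed in advance.

**Example 1** For the cone of $2\times2$ positive semidefinite matrices, Proposition 4 gives the familiar example $\langle u,x\rangle=x_{11}$, $\langle v,x\rangle=x_{12}$. Here $M=\{(s,t):s>0\}\cup\{(0,0)\}$, and (3) has value $0$ while its dual has value $-\infty$.
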